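\documentclass[conference,10pt]{IEEEtran}
\usepackage{amssymb,amsmath,cite}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{On the Price of Age and Buffer Limits for Value of Information in Status Update Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a non-preemptive status update system with Poisson arrivals, in which packet values decay along arbitrary, packet-dependent curves and add up at the receiver. We bound the fraction of the optimal causal value of information (VoI) that is lost by limiting packet ages or buffer space. Suppose that service times are known on arrival and are at most one. Requiring every delivered packet to have age at most $A$ then loses at most a fraction $9\sqrt{(\log A)/A}$, for every arrival rate and value distribution. Some instances lose $1/(100\sqrt A)$, so the exponent is optimal. If the service times also lie within a factor $\kappa$ of each other, a buffer of $\tilde O(\kappa/\varepsilon^3)$ packets loses at most a fraction $\varepsilon$, and $\tilde O(1/\varepsilon^2)$ packets suffice for equal service times. For independent service times that are not known in advance, the fraction lost to a finite buffer is at most the classical blocking probability. This last bound is best possible at every load up to one.
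\end{abstract}

\section{Introduction}

Status updates differ in how much they are worth and in how quickly they lose that worth. The age of information (AoI) \cite{kaul,costa} measures only their timing. Zou, Ozel and Subramaniam \cite{zou} proposed an additive value of information (VoI): each packet has a random value that decays from its generation, its service time may depend on that value, and the receiver sums the values that it holds. They evaluated three disciplines with at most one waiting place. The ranking of these disciplines depends on the value model and can differ from their ranking under AoI.

This raises the question of how far freshness and value can conflict. When values add, a new packet does not make an old one obsolete. The best policy may therefore keep a long backlog and deliver very old packets. One might expect the required ages and buffer sizes to grow with the arrival rate, the deadlines, or the number of time scales in the traffic. The optimal policy offers little guidance, because its state contains the type and age of every waiting packet and its form is unknown in general.

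In this paper, we prove bounds that hold for all decay curves at once. The benchmark is the optimal causal policy with an infinite buffer.
\begin{itemize}
\item For service times known on arrival and at most one, the worst-case relative loss from an age limit $A$ is of order $A^{-1/2}$, up to a factor $\sqrt{\log A}$ (Theorem~\ref{th:age}).
\item If the ratio of service times is also at most $\kappa$, a buffer polynomial in $\kappa/\varepsilon$ retains a fraction $1-\varepsilon$ of the optimum at every arrival rate (Theorem~\ref{th:buf}). Some dependence on $\kappa$ is necessary.
\item For independent service times not known in advance, the relative loss from a finite buffer is at most its blocking probability. At load at most one this is the exact worst case (Theorem~\ref{th:block}).
\end{itemize}
These are existence results, and we do not claim that the policies can be computed efficiently. The age limit applies to delivered packets and is not a bound on time-average AoI.

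Optimal policies are known in special cases. Reference \cite{dalal} treats exponentially decaying rewards in an M/M/1 queue, and \cite{raviv} treats hard deadlines with two reward levels and constant service times. Reference \cite{arafa} optimizes a combination of AoI and VoI over admission rules for a bufferless queue. In the age--distortion model of \cite{inan}, a finite buffer is optimal, with a size that depends on the range of packet values and on the weight given to age.

Previous work on finite storage is closest to ours. For a perishable good, \cite{kessel} obtains a constant fraction of the optimal online revenue with a small inventory, and shows that capacity $C$ cannot guarantee more than $C/(C+1)$. The approximation schemes of \cite{amani} truncate a constant number of queues with exponential abandonment. References \cite{neely,qu} trade queue length against utilities that do not depend on the wait of each packet. We know of no earlier bound that vanishes polynomially in the age or buffer limit, uniformly over arrival rates, values and decay curves.

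Our method cuts the schedule of an arbitrary policy into short pieces and replays them one at a time. It uses the branching description of a busy period \cite{kendall} and greedy tree partitioning \cite{kundu}. The main difficulty is that good cuts depend on the future. We show that they carry little information about it, and remove the dependence by a coupling in the spirit of \cite{marton}.

\section{System Model}

Packets arrive at a single server as a Poisson process of rate $\lambda$. They have independent, identically distributed types $\theta$ in a standard Borel space, observed on arrival. We write $\nu$ for $\lambda$ times the type distribution. Logarithms are natural.

\subsection{Value of a Delivered Packet}

A packet of type $\theta$ and age $\tau$ has value $f_\theta(\tau)\ge0$, nonincreasing in $\tau$. If it waits $w$ and has service time $S$, its expected contribution to the area under the receiver's VoI curve is
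\begin{equation}\label{eq:Q}
Q_\theta(w)=\E\int_{w+S}^{\infty}f_\theta(\tau)\,d\tau .
\end{equation}
We call this its \emph{reward}. It is nonincreasing and convex in $w$. We assume $0<\int Q_\theta(0)\,d\nu<\infty$. The linear descend function of \cite{zou}, with initial value $V$, deadline $D$ and service time $s$, gives $Q(w)=V((D-s-w)^+)^2/(2D)$.

\subsection{Service Times and Policies}

We consider two service models.
\begin{itemize}
\item \emph{Known service times:} $S=s_\theta\in(0,1]$ is determined by the type. This includes value-dependent service times $S=g(V)$ with bounded $g$.
\item \emph{Independent service times:} the service times are i.i.d. with finite positive mean, independent of the arrivals, and revealed only by completion.
\end{itemize}
A policy knows the model and acts causally. It may randomize, idle, reorder and discard packets, but may not interrupt a transmission. Its average VoI is
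\[
\liminf_{T\to\infty}\frac1T\,\E\sum_{j\text{ started by }T}Q_{\theta_j}(w_j).
\]
Let $U$ be the supremum over all policies. Let $U^{(A)}$ be the supremum over policies that deliver each transmitted packet within time $A$ of its arrival. Let $U_K$ be the supremum over policies that keep at most $K$ packets waiting. The buffer limit restricts stored packets, not the memory of the controller.

We often truncate a nearly optimal policy at a large integer time $T$ and fix its random seed. This gives a deterministic policy whose expected reward $R$ has $R/T$ arbitrarily close to $U$. With known service times, we may assume that it finishes all transmissions by $T$.

\begin{Lemma}\label{lem:basic}
With known service times,
\begin{equation}\label{eq:basic}
\int\big(Q_\theta(0)-Us_\theta\big)^+d\nu\le U .
\end{equation}
A policy that finishes by $T$ has $R\le UT$, and the packets it transmits satisfy $\E\sum_jQ_{\theta_j}(0)\le2UT$.
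\end{Lemma}
\begin{IEEEproof}
Let $J=\{\theta:Q_\theta(0)>Us_\theta\}$. Accepting the types in $J$ whenever the server is idle earns $\int_JQ_\theta(0)d\nu/(1+\int_Js_\theta d\nu)\le U$, which is \eqref{eq:basic}. Repeating a policy in blocks of length $T$ gives $R\le UT$. For the last claim, sum $Q_\theta(0)\le Us_\theta+(Q_\theta(0)-Us_\theta)^+$ over the transmitted packets and use \eqref{eq:basic}.
\end{IEEEproof}

\section{Evaluating VoI under Age and Buffer Limits}

We first develop the replay construction and then apply it to each limit.

\subsection{Replaying a Policy}

Fix a deterministic policy $\pi$ that sees only the arrivals in $(0,T]$ and starts no transmission after $T$. One execution of $\pi$ is a \emph{run}. A transmission of length $s$ started at $b$ occupies $(b,b+s]$. A \emph{plan} consists of $\pi$ and two further objects.
\begin{itemize}
\item A \emph{label} $I$ is a function of all arrivals in $(0,T]$ that takes finitely many values. With independent service times we allow only constant labels.
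\item An \emph{open set} $O\subseteq(0,T]$ contains all idle times. Whether $t\in O$ must be determined by the \emph{context} $c_t=(I,t,\text{history before }t)$.
\end{itemize}
A packet that arrives at an open time is a \emph{root}. Any other packet is a \emph{child} of the packet in service when it arrives. A \emph{family} is a root together with its descendants. Its \emph{duration} is the total time that $\pi$ spends serving it. The \emph{cost} of the plan is
\[
C=\E|O|+\E[\text{total service time}].
\]

We use the following form of Girsanov's theorem \cite{jacod,leonard}. Let $P'$ have a bounded density with respect to the Poisson law $P$ on $(0,T]$. Under $P'$ the arrivals have a predictable intensity $\alpha_t(\theta)\nu(d\theta)$ that determines $P'$, and
\[
D(P'\|P)=\E'\int_0^T\!\!\int(\alpha\log\alpha-\alpha+1)\,d\nu\,dt .
\]

\begin{Lemma}\label{lem:ent}
Conditionally on $I$, the arrivals have an intensity $\alpha(c_t,\theta)\nu(d\theta)$ that satisfies
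\begin{equation}\label{eq:ent}
\E\int_0^T\!\!\int\frac{(\alpha-1)^2}{\max(\alpha,1)}\,d\nu\,dt\le2H(I),
\end{equation}
where $H$ denotes entropy.
\end{Lemma}
\begin{IEEEproof}
Take $P'=P(\cdot\mid I=i)$, whose divergence from $P$ is $-\log P(I=i)$, and average over $i$. The function $\alpha\log\alpha-\alpha+1$ and its derivative vanish at $1$, and its second derivative is $1/\alpha$. It is therefore at least $(\alpha-1)^2/(2\max(\alpha,1))$.
\end{IEEEproof}

To \emph{examine} a real arrival of type $\theta$ in a context $c$ means to accept it with probability $\min(1,\alpha(c,\theta))$. An examined arrival that is not accepted is a \emph{spare}. For a packet $j$ of a run, let $\alpha_j$ be the value of $\alpha$ at its arrival.

\begin{Lemma}\label{lem:replay}
Every plan yields a causal policy with the following properties.
\begin{enumerate}
\item[(i)] It stores members of only one family at a time. It delivers them at ages no larger than the duration of that family.
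\item[(ii)] Its average VoI is at least
\[
\frac1C\,\E\sum_{j\text{ served in the run}}\min(1,1/\alpha_j)\,Q_{\theta_j}(w_j).
\]
\item[(iii)] Spares do not affect its state. For every $\psi\ge0$, the expected sum of $\psi(c,\theta)$ over examined arrivals grows at rate $C^{-1}\E\int_0^T\!\int\psi(c_t,\theta)\,d\nu\,dt$.
\end{enumerate}
\end{Lemma}
\begin{IEEEproof}
Define a probability law $\mu$ on contexts by $\int\psi\,d\mu=\E\int_O\psi(c_t)dt/\E|O|$. The policy alternates between idle phases and replays.

In an idle phase, each real arrival is examined in a new context drawn from $\mu$. In parallel, a private Poisson process generates \emph{dummy} pairs $(c,\theta)$ with intensity $(\alpha-1)^+\mu(dc)\nu(d\theta)$. The first accepted or dummy packet ends the phase and becomes the root.

In the replay, the policy appends the root to the history in its context. It then continues that run to the end, with the same label and with arrival intensity $\alpha\nu$, as follows.
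\begin{itemize}
\item While $\pi$ serves a member of the root's family, the run advances in real time. The member is transmitted unless it is a dummy. With independent service times there are no dummies, and the real transmission supplies the service time.
\item During the non-open part of such a service, real arrivals are examined in the current context. Accepted ones enter the run. Dummies enter it with intensity $(\alpha-1)^+\nu$.
\item All other randomness of the run is simulated privately. All time outside the services of this family is skipped. Real arrivals that are not examined are dropped.
\end{itemize}
The buffer is emptied when the run ends.

Since $\min(1,\alpha)+(\alpha-1)^+=\alpha$, the continuation has the correct conditional law. Given the run, member $j$ is real with probability $\min(1,1/\alpha_j)$. Skipping time can only shorten its wait. The replay lasts exactly the duration of the family, which proves (i).

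Let $M=\E\int_O\int\alpha\,d\nu\,dt\le\lambda T$ be the expected number of roots in a run. An idle phase has mean length $\E|O|/M$, and it produces a pair $(c,\theta)$ with law proportional to $\alpha\,\mu\otimes\nu$. By the compensation formula, a nonnegative function of the replayed family has expectation $1/M$ times its expected sum over all families of a run. The cycles are thus i.i.d. with mean length $C/M$, and the renewal reward theorem gives (ii).

For (iii), an idle phase contributes $M^{-1}\E\int_O\int\psi\,d\nu\,dt$. A replay contributes the same expression with $O$ replaced by $(0,T]\setminus O$, because each non-open time lies in a service of exactly one family.
\end{IEEEproof}

\subsection{Optimal VoI under an Age Limit}

\begin{Theorem}\label{th:age}
With known service times in $(0,1]$, every integer $A\ge2$ satisfies
\begin{equation}\label{eq:age}
U^{(A)}\ge\Big(1-9\sqrt{\tfrac{\log A}{A}}\Big)U .
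\end{equation}
For every such $A$ there is an instance with unit service times and two types with linear descend in which
\begin{equation}\label{eq:agelow}
U^{(A)}\le\Big(1-\tfrac{1}{100\sqrt A}\Big)U .
\end{equation}
\end{Theorem}

We prove \eqref{eq:age} here and \eqref{eq:agelow} in Section~\ref{sec:two}. Neither the lemmas above nor this proof use the form \eqref{eq:Q}. Hence \eqref{eq:age} holds for all nonnegative nonincreasing rewards with $\int Q_\theta(0)d\nu<\infty$, including hard deadlines.

\begin{IEEEproof}
The bound is trivial for $A\le100$. Otherwise put $n=A-1$ and $\delta=\sqrt{\log(en)/n}$. Let $\pi$ be a deterministic policy that finishes by the integer time $T$ and has expected reward $R$.

\emph{1) Cutting the run.} Attach each packet to the packet in service at its arrival, if there is one. Process the served packets in decreasing order of starting time. When the proper descendants still attached to a packet have total service time greater than $n$, mark the packet and detach its children. The sets of descendants counted at different marks are disjoint, so at most $T/n$ packets are marked.

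Let $I$ be the set of integer parts of the starting times of the marked packets. Let $O$ consist of the idle times and of all services that start in $[k,k+1)$ for some $k\in I$. Given $I$, membership in $O$ is determined by the past, so this is a plan.

Every marked service is open. Each family therefore has duration at most $n+1=A$. The services that start in one unit interval have total length at most $2$. Also, $I$ is a subset of $\{0,\dots,T-1\}$ of size at most $T/n$, and there are at most $(en)^{T/n}$ such subsets. Thus
\begin{equation}\label{eq:cut}
T\le C\le T(1+2/n),\qquad H(I)\le T\delta^2 .
\end{equation}

\emph{2) The loss from dummies.} Apply Lemma~\ref{lem:replay}. The expectation in (ii) equals $R$ minus
\begin{equation}\label{eq:loss}
\E\sum_{j\text{ served}}(1-1/\alpha_j)^+Q_{\theta_j}(w_j).
\end{equation}
Call a type \emph{heavy} if $Q_\theta(0)>2U$, and let $\mathcal H$ be the set of heavy types. Since $s_\theta\le1$, \eqref{eq:basic} gives
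\[
\Lambda:=\int_{\mathcal H}Q_\theta(0)\,d\nu\le2U .
\]
For the served packets that are not heavy, the expected sum of squared rewards is at most $2UR\le2U^2T$. By \eqref{eq:ent} and \eqref{eq:cut}, summing over all arrivals of the run gives
\[
\E\sum_j\big((1-1/\alpha_j)^+\big)^2
=\E\!\iint\frac{((\alpha-1)^+)^2}{\max(\alpha,1)}\,d\nu\,dt\le2T\delta^2 .
\]
By the Cauchy--Schwarz inequality, these packets contribute at most $2UT\delta$ to \eqref{eq:loss}.

Let $z_t\in[0,1]$ be the remaining service time at $t$, with $z_t=0$ at idle times. A packet arriving at $t$ waits at least $z_t$. Heavy packets therefore contribute at most
\[
G:=\E\int_0^T\!\!\int_{\mathcal H}Q_\theta(z_t)(\alpha-1)^+\,d\nu\,dt .
\]
The process $z_t$ is predictable even without the label. We may thus compute the expected sum of $Q_\theta(z_t)$ over heavy arrivals with either intensity, $\nu$ or $\alpha\nu$. The two results are equal and finite, so
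\begin{equation}\label{eq:G}
G=\E\int_0^T\!\!\int_{\mathcal H}Q_\theta(z_t)(1-\alpha)^+\,d\nu\,dt .
\end{equation}
The replay policy has average VoI at least $(R-2UT\delta-G)/C$.

\emph{3) Recovering the heavy loss from spares.} Heavy rewards need not have a second moment, so we do not bound $G$ directly. Instead we transmit heavy spares, which by \eqref{eq:G} are worth as much as the bound on the loss.

For a real time $u$, let $Y_u$ be the sum of two quantities: the reward of the transmissions that the replay policy starts in $(u,u+2]$, and the total of $Q_\theta(0)$ over heavy real arrivals in $(u,u+2]$. Let $d_u$ be the conditional expectation of $Y_u$ given the state of the replay policy just before $u$. A spare changes neither this state nor the law of later arrivals. Hence $d_u$ is also the conditional expectation given the past and a spare at $u$.

Consider a heavy spare of type $\theta$ that arrives at $u$. Let $z$ be the remaining service time in its context, and put $x=Q_\theta(z)$. \emph{Select} the spare if $x>d_u$. Modify the transmissions as follows, while the replay evolves internally as before.
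\begin{itemize}
\item Cancel each replay transmission that starts in $(u,u+2]$ for some selected spare arriving at $u$.
\item Transmit a selected spare at $u+z$, unless another selected spare arrived in $[u-2,u)$.
\end{itemize}
This schedule is feasible. A replay transmission in progress at $u$ ends at $u+z$, and the spare is delivered by $u+2$. All ages at delivery remain at most $A$.

Every cancelled transmission, and every selected spare that is not sent, is counted in $Y_u$ for some selected spare. The gain is therefore at least the sum of $x-Y_u$ over selected spares. In expectation this equals the sum of
\[
(x-d_u)^+=x-\min(x,d_u)
\]
over all heavy spares. By Lemma~\ref{lem:replay}(iii) and \eqref{eq:G}, the terms $x$ accumulate at rate $G/C$.

An examined arrival is a spare with probability $p=(1-\alpha)^+$. The terms $\min(x,d_u)$ thus accumulate no faster than the sum of $p\sqrt{Q_\theta(0)d_u}$ over examined heavy arrivals. We bound this sum by the Cauchy--Schwarz inequality.

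By (iii), \eqref{eq:ent} and \eqref{eq:cut}, the terms $p^2$ accumulate at rate at most $2\delta^2$. The replay policy earns at most $U$ per unit time, so the time average of $\E d_u=\E Y_u$ is at most $2(U+\Lambda)\le6U$. Since $d_u$ is predictable, the terms $Q_\theta(0)d_u$ over heavy real arrivals accumulate at rate at most $6U\Lambda\le12U^2$. The terms $\min(x,d_u)$ therefore accumulate at rate at most $\sqrt{24}\,\delta U\le5\delta U$.

\emph{4) Combining the bounds.} The term $G$ cancels:
\begin{align*}
U^{(A)}&\ge\frac{R-2UT\delta-G}{C}+\frac GC-5\delta U\\
&\ge\frac RT\Big(1-\frac2n\Big)-7\delta U .
\end{align*}
Let $R/T$ tend to $U$. For $A>100$ we have $2/n\le\delta$ and $8\delta\le9\sqrt{(\log A)/A}$, which gives \eqref{eq:age}.
\end{IEEEproof}

\subsection{Optimal VoI with a Finite Buffer}

An age limit does not by itself bound the buffer, since about $\lambda A$ packets arrive in time $A$. The next theorem removes the dependence on $\lambda$.

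\begin{Theorem}\label{th:buf}
There is an absolute constant $c_0$ with the following property. Suppose that the service times are known and lie in $[1/\kappa,1]$, and let $0<\varepsilon\le1/2$. Let $m$ be the smaller of the number of distinct service times and $\lceil\varepsilon^{-1}\log(2\kappa)\rceil$. Then $U_K\ge(1-\varepsilon)U$ whenever
\[
K\ge c_0\,\frac{m\kappa}{\varepsilon^2}\log^2\frac{m\kappa}{\varepsilon}.
\]
\end{Theorem}

The proof is in the Appendix. It first reduces the arrival rate, using the convexity of the reward \eqref{eq:Q}. It then applies Theorem~\ref{th:age} and shows that only a few of the remaining packets must be stored for the full time $A$.

\subsection{Optimal VoI for $M/GI/1/(K+1)$}

We now turn to independent service times, with load $\rho=\lambda\E[S]$. Let $P_K$ be the blocking probability of the ordinary M/GI/1 queue with $K$ waiting places.

This queue has the largest throughput among all policies with $K$ waiting places. To see this, let $t_k$ be the $k$th arrival time among the packets eventually transmitted, $t_k'$ the $k$th departure time, and $S_k$ the $k$th service time. Every such policy satisfies
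\begin{gather*}
t_k>t_{k-1},\qquad t_k\ge t'_{k-K-1},\\
t_k'\ge\max(t_k,t'_{k-1})+S_k .
\end{gather*}
By induction, the ordinary queue makes each of these times as small as possible. In particular, $P_K$ is nonincreasing in $K$.

\begin{Theorem}\label{th:block}
With independent service times, every $K\ge0$ satisfies
\[
U_K\ge(1-P_K)\,U .
\]
For each $\lambda$ and service distribution with $\rho\le1$, the factor $1-P_K$ cannot be improved.
\end{Theorem}
\begin{IEEEproof}
Take $\pi$ as in Section III-A and a constant label, so that $\alpha=1$. Call a time \emph{full} if, just before it, the family in service has $K$ members that have arrived and not started service. Let $O$ consist of the idle and full times in $(0,T]$. The policy of Lemma~\ref{lem:replay} then needs $K$ waiting places and earns at least $R/C$.

Let $F$ be the expected full time and $B$ the expected service time in a run. Then $B\le\rho T$. The last service overshoots $T$ by at most the largest service time of any packet. This has mean $o(T)$ because $\E[S]<\infty$. Thus $C\le T+F+o(T)$.

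The ordinary queue is full during a fraction $\beta_K=P_K/(\rho(1-P_K))$ of its busy time. We claim that $F\le\beta_KB$. Start the ordinary queue with $j$ packets and a new service. Let $h(j)$ be the expectation of its full time minus $\beta_K$ times the elapsed time, both counted until it empties. Then $h(0)=h(1)=0$. The passage from $j$ packets to $j-1$ is a busy period of a queue with $K+1-j$ waiting places. Since $\beta_{K+1-j}\ge\beta_K$, we obtain $h(j)\ge h(j-1)\ge0$.

A family gains members only during its own services, and then it evolves like the ordinary queue. Suppose that $\pi$ starts a service in a family with $j$ unserved members, and let $j'$ be their number afterwards. Conditionally on the past,
\[
\E[\text{full time in this service}-\beta_KS+h(j')]=h(j).
\]
For the last service we also count arrivals and full time after $T$, which can only increase $F$. Sum over all services, whose number has finite mean. Each family begins at $h(1)=0$ and ends at a nonnegative value of $h$. This proves the claim.

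It follows that $C\le T(1+\rho\beta_K)+o(T)=T/(1-P_K)+o(T)$. Letting $T\to\infty$ with $R/T\to U$ gives the bound. Sharpness is shown in Section~\ref{sec:same}.
\end{IEEEproof}

For the single waiting place studied in \cite{zou}, the guarantee is $U_1\ge U/(\rho+\E[e^{-\lambda S}])$. For exponential service with $\rho\le1$, it gives $U_K\ge\frac{K+1}{K+2}U$.

\section{Worst-Case Examples}

All examples in this section use the linear descend function. We begin with an inequality for $\lambda=1$ and unit service times. Let $X$ count the arrivals in $(0,T]$ that are never transmitted. Let $W$ be the total time in $(0,T]$ spent waiting by the other packets.

For an integer $\ell\ge1$, at most $\ell$ transmissions start in $(t-\ell,t]$. Any excess of arrivals in this window is either waiting at $t$ or never transmitted. A Poisson variable $N$ of mean $\ell$ satisfies $\E(N-\ell)^+=\ell\,P(N=\ell)\ge\sqrt\ell/e$. Integrating over $t\in[\ell,T]$ gives
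\begin{equation}\label{eq:window}
\ell\,\E X+\E W\ge(T-\ell)\sqrt\ell/e .
\end{equation}

\subsection{Two Deadlines}\label{sec:two}

Let $\eta=A^{-1/2}$ and $\ell=100A$, and take unit service times. Type 1 has rate $1-\eta$ and reward $((1-w/\ell)^+)^2$. Type 2 has rate $\eta$ and reward $((1-w/\ell')^+)^2$, where $\ell'$ is large. Clearly $U\le1$.

Discard an arbitrarily small fraction of type 2 to make the queue stable, and give type 1 non-preemptive priority. By Cobham's formula \cite{cobham}, the mean wait of type 1 is the mean residual service time divided by $\eta$, which is at most $1/(2\eta)$. The waits of type 2 are finite and do not depend on $\ell'$. As $\ell'\to\infty$,
\[
U\ge1-\frac1{\eta\ell}-o(1)=1-\frac{1}{100\sqrt A}-o(1).
\]
Now impose the age limit, and split $W=W_1+W_2$ by type. Then $\E W_2\le\eta AT$. A type 1 packet with wait $w\le\ell$ earns at most $1-w/\ell$. The expected reward by time $T$ is thus at most $T-\E X-\E W_1/\ell$. By \eqref{eq:window},
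\[
U^{(A)}\le1-\frac{\sqrt\ell/e-\eta A}{\ell}=1-\frac{10/e-1}{100\sqrt A}.
\]
Since $10/e-2>1$, this proves \eqref{eq:agelow} for large $\ell'$.

\subsection{Identical Packets}\label{sec:same}

Let all packets have deadline $D$ and initial value $2/D$. Then $Q(w)\le1$, and $Q(w)\to1$ for each $w$ as $D\to\infty$. If $\rho\le1$, first come first serve with arbitrarily slight thinning shows that $U\to\lambda$. On the other hand, $U_K$ is at most the largest throughput $\lambda(1-P_K)$. This proves the sharpness claim of Theorem~\ref{th:block}.

For $\lambda=1$ and unit service times, use \eqref{eq:window} with $W\le KT$ and $\ell=36(K+1)^2$. This gives $U_K\le1-1/(36(K+1))$. A buffer of order $1/\varepsilon$ is therefore necessary in Theorem~\ref{th:buf}.

\subsection{Widely Spread Service Times}

Let $D=1$ and let $\gamma$ be small. Long packets have $s=1-\gamma$ and $V=2/\gamma^2$, so $Q(0)=1$. Short packets have $s=\gamma^2$ and $V=2\gamma$, so $Q(w)=\gamma((1-\gamma^2-w)^+)^2$. Each type has rate $1/\gamma$. The service time increases with the value, as in \cite{zou}.

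With an infinite buffer, wait for a long packet and send it at once. Then send the short packets that arrived during its transmission, and repeat. As $\gamma\to0$, the mean cycle length tends to $1$ and the mean reward per cycle tends to $1+\int_0^1(1-w)^2dw=4/3$.

With $K$ waiting places, a long transmission and the short packets arriving during it earn at most $1+K\gamma$. Short packets arriving at other times earn at most $1$ per unit of that time in expectation. Hence $U_K\le(1+K\gamma)/(1-\gamma)$. For every fixed $K$ we get $\limsup_{\gamma\to0}U_K/U\le3/4$. The dependence on $\kappa$ in Theorem~\ref{th:buf} thus cannot be removed.

\section{Conclusion}

Under Poisson arrivals with known and bounded service times, fresh delivery and additive value conflict only to a limited extent. An age limit $A$ costs a worst-case fraction $A^{-1/2}$ of the optimal VoI, up to constants and a factor $\sqrt{\log A}$. When the ratio of service times is bounded as well, the buffer needed for a given accuracy does not depend on the arrival rate, the values or the deadlines. With independent service times, the classical blocking probability bounds the loss from a finite buffer.

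Two gaps remain. We do not know whether the logarithm in Theorem~\ref{th:age} is needed. For equal service times and arbitrary load, we have located the worst-case buffer size only between $\Omega(1/\varepsilon)$ and $\tilde O(1/\varepsilon^2)$.

\appendix

We prove Theorem~\ref{th:buf} with loss $9\varepsilon$, for $\varepsilon\le1/18$. Replacing $\varepsilon$ by $\varepsilon/9$ then changes only $c_0$. Ties between packets are broken by independent uniform marks, which we add to the types.

\subsection{Reducing the Arrival Rate}

If there are more than $m$ distinct service times, round each $s$ up to a number $s'$ of the form $(1+\varepsilon)^{-j}$. Otherwise put $s'=s$. Packets with the same $s'$ form a \emph{class}. There are $O(m)$ classes, and from now on $m$ denotes their number.

In each class, call \emph{primary} the packets with the largest $Q_\theta(0)$, up to a total rate of $\kappa/\varepsilon$. If the class has a smaller rate, all its packets are primary. The \emph{reduced system} has only the primary packets, with service times $s'$ and unchanged reward functions. Let $\nu'$ be its arrival measure and $U'$ its optimal VoI. Any policy for it can be run in the original system with the same reward and buffer, by idling for $s'-s$ after each transmission. We claim that
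\begin{equation}\label{eq:red}
U'\ge(1-6\varepsilon)U .
\end{equation}

Let $\pi$ be a policy for the original system that finishes by $T$ and has expected reward $R$. The reduced system runs $\pi$ on a clock that can be stopped. While the clock runs, $\pi$ sees the real primary arrivals together with simulated non-primary arrivals. It sees no arrivals while the clock is stopped.

When $\pi$ starts a primary packet, transmit it at once. When $\pi$ starts a non-primary packet, stop the clock until the next real arrival of the same class and transmit that packet instead. The substitute earns at least as much, and this stop has mean $\varepsilon/\kappa\le\varepsilon s$. In both cases, also stop the clock for the first $s'-s\le\varepsilon s$ time units of the transmission.

Given the run, a service of length $s$ adds at most $2\varepsilon s$ stopped time in expectation. A primary packet with wait $w$ in the run therefore has a real wait $w+\Delta$, where $\Delta$ has conditional mean at most $2\varepsilon w$. By convexity and monotonicity, its conditional expected reward is at least
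\[
Q_\theta(w+2\varepsilon w)\ge Q_\theta(w)-2\varepsilon Q_\theta(0).
\]
By Lemma~\ref{lem:basic}, one execution earns at least $R-4\varepsilon UT$ in mean time at most $(1+2\varepsilon)T$. Repeating it and letting $R/T\to U$ proves \eqref{eq:red}.

\subsection{Reducing the Storage Time}

Apply Theorem~\ref{th:age} to the reduced system with $A=O(\varepsilon^{-2}\log(1/\varepsilon))$. We obtain a policy $\pi'$ with waits at most $A$ and average VoI at least $(1-\varepsilon)U'$.

Put $a=1/\kappa$ and $\Gamma=\log(4m\kappa/\varepsilon)$. In class $k$, call \emph{durable} the packets with the largest $Q_\theta(a)$, up to a total rate of $2\kappa\Gamma$. Let $y_k$ be the cutoff, so that $Q_\theta(a)\ge y_k$ for durable packets and $Q_\theta(a)\le y_k$ for the others. If the class has a smaller rate, all its packets are durable and $y_k=0$. By \eqref{eq:basic}, $2\kappa\Gamma(y_k-U')^+\le U'$, so $y_k\le2U'$.

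Run $\pi'$ in the background. Suppose that it starts a packet of class $k$ at time $t$. If the reward of that packet exceeds $y_k$ and we have not yet sent it, send it. Otherwise send a durable packet of class $k$ that arrived in $(t-a,t]$. Such a packet is unsent, because starting times are at least $a$ apart. If there is none, leave the slot empty.

It is enough to store durable packets for time $A$ and all other packets for time $a$. Each of our transmissions in class $k$ earns at least $y_k$. Each packet for which $\pi'$ earns more than $y_k$ is sent by us at the same time or earlier. Count $y_k$ for each filled slot, and count the excess over $y_k$ for each packet. This shows that we lose at most $y_k$ per empty slot.

Only classes with $y_k>0$ contribute to the loss. The window $(t-a,t]$ of an empty slot contains a cell $(ja/2,(j+1)a/2]$ with no durable arrival of its class. Windows of different slots are disjoint. Empty slots of each such class therefore occur at rate at most $2\kappa e^{-\Gamma}$. The total loss rate is at most $4m\kappa e^{-\Gamma}U'=\varepsilon U'$.

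\subsection{Imposing the Buffer Limit}

When a packet arrives, count the earlier packets whose storage times have not run out, whether or not they are still stored. This count is Poisson, independent of the new packet's type, with mean at most
\[
N_0=m/\varepsilon+2m\kappa\Gamma A .
\]
Let $K\ge6N_0$, and refuse the new packet if the count is at least $K$. Keep the schedule above, staying silent whenever it calls for a refused packet. At most $K$ packets are then stored.

The refusal probability is at most $(eN_0/K)^K\le2^{-K}$. By \eqref{eq:basic} and $K\ge12\Gamma$, the resulting loss rate is at most
\[
2^{-K}\!\int Q_\theta(0)\,d\nu'\le2^{-K}(1+m\kappa/\varepsilon)U'\le\varepsilon U'.
\]
With \eqref{eq:red}, this gives $U_K\ge(1-3\varepsilon)U'\ge(1-9\varepsilon)U$. Since $N_0=O(m\kappa\varepsilon^{-2}\log^2(m\kappa/\varepsilon))$, Theorem~\ref{th:buf} follows. \hfill$\blacksquare$

\end{document}
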